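\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath, amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\X}{\mathcal{X}^n}
\newcommand{\Y}{\mathcal{Y}^m}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\as}{\stackrel{\text{a.s.}}{\longrightarrow}}

\begin{document}

\title{\bf A one-hyperplane proof of the limiting breakdown point of Tukey's halfspace median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\sc Summary}
\end{center}

Liu, Luo and Zuo showed that the finite sample breakdown point of Tukey's halfspace median tends almost surely to $\frac13$ when the underlying distribution is halfspace symmetric and gives no mass to hyperplanes through its center. We give a short, self-contained proof. Placing the contamination on a \emph{single hyperplane} traps the median region in two convex sets with only one common point. As a result, the breakdown point is bounded from both sides in terms of the sample depth of the center, with no condition on the position of the data. The only probabilistic tool needed is the ordinary strong law of large numbers.

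\section{Introduction}

Let $\X=\{X_1,\dots,X_n\}$ be a data set in $\R^d$, with empirical distribution $F_n$ and empirical measure $P_n$. Throughout, $d\ge2$ and data points are counted with multiplicity. The halfspace depth \citep{Tuk1975} of $x\in\R^d$ is
\[
  D(x,F_n)=\inf_{u\in\Sph}P_n(u^\top X\le u^\top x),
\]
where $\Sph$ is the unit sphere. This function takes finitely many values, and its maximizers form the \emph{median region} $\M(\X)$. \emph{Tukey's halfspace median} (\emph{HM}), written $T^*(\X)$, is the average of the points of $\M(\X)$. All we use about the average is that it belongs to every compact convex set containing $\M(\X)$.
\medskip

How much contamination can \emph{HM} withstand? The usual measure is the finite sample addition breakdown point
\[
  \varepsilon(T^*,\X)=\min_{1\le m\le n}\left\{\frac{m}{n+m}:\ \sup_{\Y}\|T^*(\X\cup\Y)-T^*(\X)\|=\infty\right\},
\]
in which $\Y$ ranges over all data sets of size $m$.
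\medskip

\citet{DG1992} proved that its limit is $\frac13$ for samples from an absolutely continuous, centrally symmetric distribution, and \citet{Che1995} treated angular symmetry. The same value arises for the population maximum bias; see \citet{CT2002}, \citet{AY2002} and \citet{ZJS2020}. The lower bound has since been carried over to metric spaces by \citet{DL2023} and \citet{LP2026}.
\medskip

\citet{LLZ2016} obtained the limit $\frac13$ under halfspace symmetry and smoothness at the center, conditions that allow samples not in general position. Most of their work goes into the upper bound. They describe the facets of the sample depth regions and, following \citet{LZW2016}, use an iterative construction to find a special deepest point of the projected data. The passage to the limit then relies on continuity of the population depth, consistency of \emph{HM}, and empirical process theory.
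\medskip

This paper proves their theorem without these steps. We keep two ideas of \citet{DG1992}, namely the convex hull argument for the lower bound and the use of repetitions of one point for the upper bound. The simplification comes from fixing a hyperplane first and then putting the repeated point \emph{on} it. The upper bound then follows from the same observation about convex sets as the lower bound. Remark 1 compares this with the earlier argument.
\medskip

Section 2 finds the limit of the sample depth of the center. Section 3 gives the observation about convex sets. Section 4 derives the two bounds and the theorem, and Section 5 contains closing comments.

\section{The sample depth of a smooth center}

Let $X$ have distribution $F$. Recall that $F$ is \emph{halfspace symmetric} about $\theta_0$ if every closed halfspace containing $\theta_0$ has probability at least $1/2$ \citep{ZS2000}. As in \citet{LLZ2016}, $F$ is \emph{smooth} at $\theta_0$ if every hyperplane through $\theta_0$ has probability zero.
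\medskip

The following lemma is a special case of the known consistency of sample depth \citep{DG1992}. We prove it directly, by a finite covering argument of the kind used by \citet{Wal1949}, so that no uniform law of large numbers has to be quoted.
\medskip

\textbf{Lemma 1}. Let $X_1,X_2,\dots$ be i.i.d.\ from a distribution $F$ that is halfspace symmetric about $\theta_0$ and smooth at $\theta_0$. Then $D(\theta_0,F_n)\as 1/2$.
\medskip

\textbf{Proof}. Translate so that $\theta_0=0$. For each $u\in\Sph$, the events $\{u^\top X\le0\}$ and $\{u^\top X\ge0\}$ have probability at least $1/2$ and overlap in a null set. Hence
\[
  P(u^\top X\le0)=P(u^\top X<0)=1/2.
\]
The strong law, applied in one fixed direction, gives $\limsup_n D(0,F_n)\le1/2$ almost surely.
\medskip

For the reverse inequality, fix $\delta>0$. As $r\downarrow0$, the cone $\{z:u^\top z<-r\|z\|\}$ increases to $\{z:u^\top z<0\}$. So for each $u\in\Sph$ there is $r_u>0$ such that
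\[
  K_u=\{z:u^\top z<-r_u\|z\|\}\quad\text{satisfies}\quad P(X\in K_u)>1/2-\delta.
\]
If $\|v-u\|<r_u$, then $v^\top z\le u^\top z+r_u\|z\|<0$ for all $z\in K_u$. By compactness, finitely many of the balls $\{v:\|v-u\|<r_u\}$, with centers $u_1,\dots,u_J$, cover $\Sph$. Every halfspace $\{z:v^\top z\le0\}$ with $v\in\Sph$ therefore contains some $K_{u_j}$, and
\[
  D(0,F_n)\ \ge\ \min_{j\le J}P_n(X\in K_{u_j})\ \as\ \min_{j\le J}P(X\in K_{u_j})\ >\ 1/2-\delta
\]
by the strong law. Let $\delta\to0$ along a sequence. \hfill $\Box$

\section{Convex sets containing the median region}

Since samples of different sizes will be compared, it is convenient to measure depth by counts. For a finite data set $\Z$, let $N(x,\Z)$ be the least number of points of $\Z$ in a closed halfspace with $x$ on its boundary. Thus $N(x,\X)=nD(x,F_n)$, and $\M(\Z)$ is the set of maximizers of $N(\cdot,\Z)$. We need one standard fact about this set.
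\medskip

\textbf{Lemma 2}. Let $C$ be a convex set, not necessarily closed, that omits at most $j$ points of $\Z$. If $N(w,\Z)>j$ for some $w\in\R^d$, then $\M(\Z)\subset C$.
\medskip

\textbf{Proof}. Let $x\notin C$. The convex hull of the data points lying in $C$ is a compact convex subset of $C$, so it is disjoint from some closed halfspace with $x$ on its boundary. That halfspace contains only data points omitted by $C$. Hence $N(x,\Z)\le j<N(w,\Z)$, and $x\notin\M(\Z)$. \hfill $\Box$

\section{The breakdown point of \emph{HM} and its limit}

We first bound the breakdown point for fixed $n$. The data may have ties and any affine dependencies.
\medskip

\textbf{Lemma 3}. Let $\X$ be a data set in $\R^d$, $d\ge2$, and let $\theta$ be any point for which $k=N(\theta,\X)$ satisfies $0<k<n$. Put $\ell=\max\{k,n-k\}+1$. Then
\[
  \frac{k}{n+k}\ \le\ \varepsilon(T^*,\X)\ \le\ \frac{\ell}{n+\ell}.
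\]

\textbf{Proof}. Since $\ell\le n$ and $m/(n+m)$ increases with $m$, it suffices to show that fewer than $k$ added points cannot cause breakdown and that $\ell$ added points can.
\medskip

(\textbf{I}). Let $\Z=\X\cup\Y$ with $m<k$. The convex hull of $\X$ omits at most $m$ points of $\Z$, while $N(\theta,\Z)\ge k>m$. By Lemma 2, this hull contains $\M(\Z)$, and hence $T^*(\Z)$, whatever $\Y$ is.
\medskip

(\textbf{II}). Choose a closed halfspace $\Hs$ that realizes the depth of $\theta$, so that it contains exactly $k$ points of $\X$. Take \emph{any} $y$ on its boundary $\partial\Hs$, and form $\Z$ by adding $\ell$ copies of $y$ to $\X$. Then $N(y,\Z)\ge\ell$. The two sets
\[
  \Hs\qquad\text{and}\qquad \Hs^c\cup\{y\}
\]
are convex, the second because a segment from $y$ to a point of the open halfspace $\Hs^c$ lies in $\Hs^c$ apart from $y$ itself. Both contain $y$, so they omit exactly $n-k$ and $k$ points of $\Z$, respectively. Both numbers are less than $\ell$, and Lemma 2 gives
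\[
  \M(\Z)\ \subset\ \Hs\cap(\Hs^c\cup\{y\})\ =\ \{y\}.
\]
Thus $T^*(\Z)=y$. As $d\ge2$, the hyperplane $\partial\Hs$ is unbounded, so $\|y\|$ can be arbitrarily large. \hfill $\Box$
\medskip

We can now prove Theorem 1 of \citet{LLZ2016}. Their statement also assumes that $\X$ has affine dimension $d$, which is not needed here.
\medskip

\textbf{Theorem 1}. Let $X_1,X_2,\dots$ be i.i.d.\ from a distribution $F$ on $\R^d$, $d\ge2$, that is halfspace symmetric about $\theta_0$ and smooth at $\theta_0$. Then $\varepsilon(T^*,\X)\as\frac13$ as $n\to\infty$.
\medskip

\textbf{Proof}. Let $k_n=nD(\theta_0,F_n)$ and $\ell_n=\max\{k_n,n-k_n\}+1$. By Lemma 1, almost surely $k_n/n\to1/2$, and hence $\ell_n/n\to1/2$. On this event $0<k_n<n$ for all large $n$, so Lemma 3 applies with $\theta=\theta_0$. Both of its bounds tend to $\frac{1/2}{1+1/2}=\frac13$. \hfill $\Box$
\medskip

\noindent\textbf{Remark 1}. The simplest earlier proof of the limit $\frac13$ that we know is that of \citet[Proposition 3.3]{DG1992}, given under stronger assumptions. Part (\textbf{I}) is their lower bound argument. Their upper bound argument, as summarized by \citet[proof of Theorem 1]{ZJS2020}, fixes $y$ and then examines each competing point $x$. A hyperplane is passed through $x$ and the center, the side away from $y$ is selected, and the hyperplane is rotated if it happens to contain $y$. For a sample, one must then control the counts on both sides of all these hyperplanes, as well as the effect of the rotation.

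Part (\textbf{II}) chooses the hyperplane before $y$. The same hyperplane then serves for all competitors, the only counts are $k$ and $n-k$, and there is no exceptional case. Observations on the hyperplane are simply counted in $\Hs$, however many there are. The job of the rotation is done by the separation step in Lemma 2, which the lower bound requires anyway.
\medskip

\noindent\textbf{Remark 2}. Smoothness enters only through Lemma 1, and it can be removed at the price of quoting a uniform law. For every $F$, one has $\sup_{\Hs}|P_n(X\in\Hs)-P(X\in\Hs)|\as0$, the supremum being over all closed halfspaces \citep{VC1971}. Hence
\[
  k_n/n\as\alpha:=\inf_{u\in\Sph}P(u^\top X\le u^\top\theta_0).
\]
If $F$ is halfspace symmetric about $\theta_0$ and is not a point mass, then $1/2\le\alpha<1$. So $\ell_n/n\as\alpha$ as well, and Lemma 3 gives
\[
  \varepsilon(T^*,\X)\as\frac{\alpha}{1+\alpha}.
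\]
Suppose also that $P(X=\theta_0)=0$. By Fubini's theorem, $P(u^\top X=u^\top\theta_0)=0$ for almost every $u\in\Sph$, and one such $u$ forces $\alpha=1/2$. The limit $\frac13$ therefore holds for every halfspace symmetric distribution with no atom at its center, such as the uniform distribution on the union of the two diagonals of a square. In particular, the smoothness condition can be weakened, contrary to what is suggested in Remark 2 of \citet{LLZ2016}.

\section{Concluding remarks}

The value $\frac13$ comes from two counts. A point of depth about $1/2$ keeps \emph{HM} in the convex hull of the data until about $n/2$ points have been added. A hyperplane that splits the data about evenly allows about $n/2$ added points to move \emph{HM} anywhere on that hyperplane. The center of symmetry supplies both the point and the hyperplane.
\medskip

Both parts of the proof of Lemma 3 locate the entire median region. The results therefore remain true when the average is replaced by any other rule for selecting a deepest point. Lemma 3 is not meant to give the exact breakdown point for fixed $n$, and its two bounds are far apart when no point has depth near or above $1/2$. For that question, with data in general position, see \citet{LZW2016}.

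\end{document}
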